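# Detection limits of robust tests for a high dimensional mean vector under independent innovations

Claude

*Autonomous unpublished manuscript*

**Abstract**

The sign-flip test of Wang and Xu for a high dimensional mean controls its level exactly under symmetry and asymptotically without symmetry. With identity covariance, it needs $\|\mu\|^2$ of order $\sqrt p/n$ to have power. We study how far this can be improved by tests that keep the asymptotic guarantee. Consider alternatives with independent innovations of bounded kurtosis, a given invertible mixing matrix, and standardized shifts below a constant. On this class, every such test on $n$ observations is matched by a univariate sign-flip test along an estimated direction, using $O(n+\log p)$ observations. The proof converts a test into an estimator, and it also yields a general lower bound. For iid coordinates with finite fourth moment and $n,p\to\infty$, the rate $\sqrt p/n$ is optimal if and only if the Fisher information is finite. The optimal rate is $n^{-1}+p^{1/2}n^{-3/2}$ for exponential innovations and $n^{-1}+p^{1/3}n^{-4/3}$ for uniform innovations. Explicit tests with both level guarantees attain these rates.

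Keywords: Randomization test, High dimension, Minimax lower bound, Sample splitting, Fisher information

## 1. Introduction

Suppose we observe independent copies $X_1,\dots,X_n$ of a random vector in $\mathbb R^p$ with mean $\mu$ and covariance $\Sigma$, and wish to test

$$H_0:\mu=0_p\quad\text{versus}\quad H_1:\mu\ne0_p. \tag{1}$$

For large $p$, the standard procedures are the sum-of-squares tests of Bai and Saranadasa (1996) and Chen and Qin (2010). Wang and Xu (manuscript), henceforth WX, calibrated the statistic $\sum_{j<i}X_i^TX_j$ by random sign changes. Their test has level at most $\alpha$ under symmetry. It is also *robust*, meaning that its asymptotic level remains correct under skewed null distributions. Wang and Xu (2022) developed a two-sample version for arbitrary covariances. When $\Sigma=I_p$, Theorem 5 of WX shows that the power of their test tends to $\alpha$ if $\|\mu\|^2=o(\sqrt p/n)$, whatever the law of the noise.

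For normal noise, no test improves this rate (Baraud, 2002; Ingster and Suslina, 2003). That result leaves open what is possible at a given non-normal law. Tests based on spatial signs or medians gain power under elliptical symmetry (Wang et al., 2015; Zhao et al., 2026), but the center they test need not be the mean under skewness. Similarly, a nonregular location parameter can be estimated faster than $n^{-1/2}$ (Ibragimov and Has'minskii, 1981). Yet a shifted endpoint does not refute $H_0$, since a skewed law with mean zero can have the same endpoint. In one dimension, Zhu and Duchi (2026) characterize detectability by the Hellinger distance from a point alternative to a nonparametric mean null. In high dimension one must also pay for the unknown direction of $\mu$.

We consider tests that estimate a direction on one part of the sample and apply Fisher's sign-flip test to the projections of the other part. Data splitting goes back at least to Cox (1975), and Liu et al. (2024) study projection tests for (1). Kim and Ramdas (2024) showed that projecting on a sample mean attains the rate $\sqrt p/n$ with a dimension-free calibration.

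Our main result is a converse. Fix an invertible mixing matrix, and consider alternatives with independent innovations of bounded kurtosis and standardized shifts below a constant. Then *every* robust test on $n$ observations is matched by one projection test on $O(n+\log p)$ observations, simultaneously for all innovation laws and all patterns of signal. The same argument shows that a robust test can have power only if the standardized mean can be estimated with a risk that improves on the zero estimator by order $1/n$.

We use this to determine optimal rates for iid coordinates with finite fourth moment. The rate of WX is optimal exactly when the Fisher information is finite. For Gamma innovations with shape in $(1/2,2)$ and symmetric Beta innovations with shape in $(0,2)$, we find the optimal rates. They are polynomially faster, and are free of $p$ up to a critical dimension. To our knowledge, the converse and these rates are new.

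Section 2 describes the test. Section 3 gives its level and the general optimality results. Section 4 works out examples, and Section 5 concludes. Proofs are in the Appendix.

## 2. Randomization test

Fix $\alpha\in(0,1)$. Split the sample into parts of sizes $n_1$ and $n_2$. From the first part, possibly with auxiliary randomness, compute a vector $u\in\mathbb R^p$. Let $\xi_1,\dots,\xi_{n_2}$ be the values $u^TX_i$ in the second part. With independent Rademacher variables $\epsilon_i$, the *projection test* rejects when

$$\Pr\Big(\sum_i\epsilon_i\xi_i\ge\sum_i\xi_i\,\Big|\,\xi_1,\dots,\xi_{n_2}\Big)\le\alpha. \tag{2}$$

Two explicit directions will be used. View the first part as an $n_1\times p$ matrix, and let $\bar x$ be the average of all its entries. Apply one translation equivariant statistic, such as the mean or the minimum, to each column. Denote the results by $\hat\theta_j$. The first direction is

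$$u_j=\hat\theta_j-\frac1p\sum_{l=1}^p\hat\theta_l+\bar x. \tag{3}$$

For the second, let $M_j^+$ and $M_j^-$ be the maximum and minimum of column $j$, and put

$$\hat w=\max_j\frac{M_j^+-M_j^-}{2},\qquad u_j=(M_j^+-\hat w)_+-(-M_j^--\hat w)_+. \tag{4}$$

With column means or minima in (3), or with (4), the projections cost $O(np)$ operations. Each randomized sum in (2) then costs $O(n)$. The corresponding costs in WX are $O(n^2p)$ and $O(n^2)$.

## 3. Level and optimality properties

The model of WX is

$$X_i=\mu+\Gamma Z_i,\qquad \Sigma=\Gamma\Gamma^T. \tag{5}$$

The $Z_i$ are iid. Their coordinates have mean $0$, variance $1$ and fourth moment $3+\Delta$, and mixed moments of order at most $8$ factorize as under independence. WX also assume

$$\lambda_{\max}(\Sigma)\big/\sqrt{\operatorname{tr}\Sigma^2}\to0. \tag{6}$$

We call a sequence of tests $\phi_n$ *robust* if $\limsup \mathrm E\phi_n\le\alpha$ along every sequence of laws satisfying (5) and (6) with $\mu=0$ and fixed $\Delta$.

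The first theorem collects standard facts about the univariate sign-flip test; compare Romano (1990).

**Theorem 1.** *For any choice of direction, the projection test has the following properties.*

*(a) If $X_1$ and $-X_1$ have the same law, it rejects with probability at most $\alpha$.*

*(b) Suppose $\mu=0$, $n_2\to\infty$, and $\mathrm E(v^TX_1)^4\le\kappa(v^T\Sigma v)^2$ for all $v$ and a fixed $\kappa$. Then the rejection probability has upper limit at most $\alpha$. In particular, the test is robust.*

*(c) If $u^T\Sigma u>0$ and $\lambda=\sqrt{n_2}\,u^T\mu/\sqrt{u^T\Sigma u}>0$, the acceptance probability given $u$ is at most $\{4+8\log(1/\alpha)\}(\lambda^{-2}+n_2^{-1})$.*

For the converse, fix an invertible $p\times p$ matrix $\Gamma$ and a number $\beta\ge1$. We use two classes of laws.

- $\mathcal P$ consists of the laws of $\Gamma(\theta+Z)$ with $\|\theta\|_\infty\le1/(8\sqrt\beta)$. The coordinates of $Z$ are independent, with mean $0$, variance $1$ and fourth moment at most $\beta$. Their laws are otherwise arbitrary and may differ.
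- $\mathcal N$ consists of the laws of $\Gamma DZ$, where $D$ is diagonal with entries in $[1/2,2]$. The coordinates of $Z$ are independent, with mean $0$, variance $1$ and fourth moment $100\beta$.

Write $s(\phi)=\sup_{\mathcal N}\mathrm E\phi$. If $\Gamma\Gamma^T$ satisfies (6), then every sequence of laws in $\mathcal N$ satisfies (5) and (6). In that case every robust sequence has $\limsup s(\phi_n)\le\alpha$.

**Theorem 2.** *Let $\eta,\varepsilon\in(0,1)$. There is a constant $C=C(\alpha,\beta,\eta,\varepsilon)$ with the following property. For all $n$, $p$, invertible $\Gamma$, and every test $\phi$ on $n$ observations, there is a projection test on at most $C(n+\log p)$ observations whose power is at least $1-\varepsilon$ at every law in $\mathcal P$ for which*

$$\mathrm E\phi\ge s(\phi)+\eta.$$

**Remark 1.** The direction depends on $\phi$, $\Gamma$ and the constants, but not on $\theta$ or the innovation laws. The test $\phi$ is only asked to control its size on $\mathcal N$, while its replacement has all the guarantees of Theorem 1. So for $\log p=O(n)$, exactness under symmetry and validity without (6) cost at most a constant factor in sample size on $\mathcal P$.

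The construction behind Theorem 2 also gives a lower bound, with no restriction on $p$.

**Theorem 3.** *Fix a law of $Z$ as in $\mathcal P$, and a prior $\pi$ on $\{\theta:\|\theta\|_\infty\le1/(8\sqrt\beta)\}$. Put $N=(\lceil32\beta\rceil+2)n$ and*

$$R(\pi)=\mathrm E\big\|\mathrm E(\theta\mid X_1,\dots,X_N)\big\|^2.$$

*Then every test $\phi$ on $n$ observations satisfies*

$$\int\mathrm E_\theta\phi\,d\pi(\theta)\le s(\phi)+\sqrt{11\beta\, nR(\pi)}.$$

**Remark 2.** The quantity $R(\pi)$ is the quadratic risk of the zero estimator minus the Bayes risk. For normal noise, a bound of this kind follows from the relation between information and mean square error (Guo et al., 2005). Theorem 3 holds for every innovation law with finite fourth moment because the null contains skewed laws.

For the rest of this section and in Section 4, the alternatives are

$$X_{ij}=\mu_j+z_{ij},\qquad z_{ij}\ \text{iid with law }F. \tag{7}$$

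Here $F$ is fixed, with mean $0$, variance $1$ and finite fourth moment. We let $n\to\infty$ and $p=p_n\to\infty$ at any relative speed. We call $r_n$ the *optimal rate* at $F$ if both of the following hold.

- **(U)** Some robust sequence of projection tests has power tending to $1$ whenever $\|\mu\|^2/r_n\to\infty$.
- **(L)** For every robust sequence $\phi_n$ and every $\rho_n=o(r_n)$, we have $\limsup_n\inf_{\|\mu\|^2\ge\rho_n}\mathrm E_\mu\phi_n\le\alpha$.

Let $I(F)=\int f'^2/f$ if $F$ has an absolutely continuous density $f$, and $I(F)=\infty$ otherwise.

**Theorem 4.** *Under (7), if $I(F)<\infty$, the optimal rate is $\sqrt p/n$. If $I(F)=\infty$, then (U) holds for some $r_n=o(\sqrt p/n)$.*

## 4. Examples

The moving average simulations of WX use normal and Gamma(4,1) innovations. Both have finite information, so Theorem 4 confirms the rate of WX for them under (7). Smaller shape parameters behave differently. All laws below are standardized to mean $0$ and variance $1$.

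**Theorem 5.** *Assume (7), and take $n_1=\lfloor n/2\rfloor$.*

*(a) If $F$ is a Gamma law with shape $\gamma\in(1/2,2)$, the optimal rate is*

$$n^{-1}+p^{1/2}\,n^{-1/2-1/\gamma}.$$

*It is attained by direction (3) with column minima.*

*(b) If $F$ is Beta$(\gamma,\gamma)$ with $\gamma\in(0,2)$, the optimal rate is*

$$n^{-1}+p^{\gamma/(2+\gamma)}\,n^{-4/(2+\gamma)}.$$

*If $F$ is the Rademacher law, the optimal rate is $n^{-1}$. These rates are attained by direction (4).*

Neither test uses the value of $\gamma$. Table 1 lists some special cases.

Table 1: Optimal rates for $\|\mu\|^2$ under (7). The test of WX has the rate in the first row for every $F$.

| Innovation | Optimal rate | $p=n$ | $p=n^2$ |
|---|---|---|---|
| $I(F)<\infty$ | $p^{1/2}n^{-1}$ | $n^{-1/2}$ | $1$ |
| Exponential | $n^{-1}+p^{1/2}n^{-3/2}$ | $n^{-1}$ | $n^{-1/2}$ |
| Uniform | $n^{-1}+p^{1/3}n^{-4/3}$ | $n^{-1}$ | $n^{-2/3}$ |
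| Rademacher | $n^{-1}$ | $n^{-1}$ | $n^{-1}$ |

**Remark 3.** Exponential and uniform locations are both estimable with error of order $1/n$, yet their testing rates differ. The hard alternatives in the exponential case have rare positive shifts, which produce no observation outside the support of the other columns. For uniform noise, a shift of either sign can produce one.

In (a) and (b), the rate is free of $p$ up to $p\asymp n^{2/\gamma-1}$. Below this dimension we obtain the exact optimal power in case (b). Let $\Phi$ be the standard normal distribution function and $z_\alpha=\Phi^{-1}(1-\alpha)$.

**Theorem 6.** *Assume (7) with $F$ equal to Beta$(\gamma,\gamma)$, $\gamma\in(0,2)$, and $p=o(n^{2/\gamma-1})$. Choose $n_1=o(n)$ with $np\,n_1^{-2/\gamma}\to0$. Along every sequence with $\sqrt n\|\mu\|\to\ell\in(0,\infty)$, the projection test with direction (4) has power tending to $\Phi(\ell-z_\alpha)$. No robust sequence has a larger upper limit of power along any such sequence.*

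Thus one test is asymptotically most powerful in all directions at once. The test of WX has limiting power $\alpha$ against the same alternatives.

## 5. Concluding remarks

Under (7), robustness to skewness forces the rate $\sqrt p/n$ only when the Fisher information is finite. The shape of the noise cannot by itself refute a hypothesis about the mean, but it can indicate the direction in which to look. Theorem 2 shows that, on $\mathcal P$ and up to the stated increase in sample size, a robust test can make no better use of it.

The general direction in Theorem 2 uses $\Gamma$ and is not claimed to be computationally feasible. The explicit gains in Section 4 concern pure shifts of a common noise law, although the level guarantees do not need this. We have not determined the optimal rate for Gamma shapes $\gamma\le1/2$ or $\gamma=2$, or whether the term $\log p$ in Theorem 2 is necessary.

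## 6. Appendix

**A gradient inequality for multilinear polynomials.** Theorems 2 and 3 rest on the following proposition. Its starting point is Parseval's identity on the biased cube (O'Donnell, 2014, Section 8.4).

**Proposition 1.** *Let $\Psi$ be a multilinear polynomial on $\mathbb R^d$ with values in $[0,1]$ on $\{-1,1\}^d$. Let $Y$ have independent coordinates with variances at most $3/8$ and mean vector $y\in[-1/2,1/2]^d$. Put $A=\int_0^1\nabla\Psi(tY)\,dt$. Then*

$$\mathrm E\,y^TA=\Psi(y)-\Psi(0),\qquad \mathrm E\|A\|^2\le4/3,\qquad \mathrm E(y^TA)^2\le3.$$

*Proof.* For $S\subset\{1,\dots,d\}$, write $\partial_S$ for the mixed derivative and $x_S=\prod_{e\in S}x_e$. Let $\sigma$ be a vector of independent signs with mean $x\in[-1/2,1/2]^d$. The terms of $\Psi(\sigma)=\sum_S\partial_S\Psi(x)(\sigma-x)_S$ are orthogonal, and each $\sigma_e$ has variance at least $3/4$. Hence

$$\sum_S(3/4)^{|S|}\{\partial_S\Psi(x)\}^2\le\mathrm E\Psi(\sigma)^2\le1. \tag{8}$$

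Let $W=Y-y$. The products $W_S$ are orthogonal, with $\mathrm EW_S^2\le(3/8)^{|S|}$. Expanding around $ty$ gives

$$\partial_e\Psi(tY)=\sum_{S\not\ni e}t^{|S|}W_S\,\partial_{S\cup\{e\}}\Psi(ty). \tag{9}$$

Since $k(3/8)^{k-1}\le\frac43(3/4)^k$ for $k\ge1$, (8) implies

$$\mathrm E\|\nabla\Psi(tY)\|^2\le\sum_{S\ne\emptyset}|S|(3/8)^{|S|-1}\{\partial_S\Psi(ty)\}^2\le4/3.$$

Jensen's inequality gives the bound on $\mathrm E\|A\|^2$.

By (9), $y^TA=\sum_Sc_SW_S$ with

$$c_S=\int_0^1t^{|S|}\frac d{dt}\{\partial_S\Psi(ty)\}\,dt.$$

The mean is $c_\emptyset=\Psi(y)-\Psi(0)$, which lies in $[-1,1]$. For $|S|=k\ge1$, integration by parts gives $c_S=\partial_S\Psi(y)-\int_0^1kt^{k-1}\partial_S\Psi(ty)\,dt$. The weight $kt^{k-1}$ is a probability density bounded by $k$, so

$$c_S^2\le2\{\partial_S\Psi(y)\}^2+2k\int_0^1\{\partial_S\Psi(ty)\}^2dt.$$

Since $2k(3/8)^k\le(3/4)^k$, (8) yields $\operatorname{Var}(y^TA)\le2$. □

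In the next two lemmas we fix a law in $\mathcal P$ and write $Z=(z_1,\dots,z_p)^T$.

**Lemma 1.** *Let $\zeta_1,\dots,\zeta_p$ be independent with mean zero. Suppose the law of $\zeta_j$ has a density between $1/2$ and $3/2$ with respect to the law of $\theta_j+z_j$. Then $\mathrm E\phi\le s(\phi)$ for samples from the law of $\Gamma\zeta$.*

*Proof.* From $\operatorname{Var}\zeta_j=\min_c\mathrm E(\zeta_j-c)^2$ we get $\operatorname{Var}\zeta_j\in[1/2,3/2]$. Also $\mathrm E\zeta_j^4\le16\,\mathrm E(\zeta_j-\theta_j)^4\le24\beta$. So the kurtosis is at most $96\beta$.

Mix the law of $\zeta_j$ with the uniform law on $\{-M,M\}$, giving the latter a small weight $\delta$. The kurtosis is continuous in $M$. It is below $100\beta$ at $M=0$ and tends to $1/\delta$ as $M\to\infty$. Choose $M$ so that it equals $100\beta$.

Then $x=\delta M^2$ satisfies $x^2/\delta\le100\beta(3/2+x)^2$, so $x\to0$ as $\delta\to0$. For small $\delta$, the modified law of $\Gamma\zeta$ therefore belongs to $\mathcal N$. It converges in total variation to the original law as $\delta\to0$. □

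Let $z_j'$ be an independent copy of $z_j$, and put $b_j=2/\mathrm E|z_j-z_j'|$. The inequalities of Jensen and Hölder give $\mathrm E|z_j-z_j'|\ge\mathrm E|z_j|\ge\beta^{-1/2}$. Thus

$$b_j\le2\sqrt\beta,\qquad |b_j\theta_j|\le1/4. \tag{10}$$

**Lemma 2.** *For each $e=(i,j)$ with $i\le n$ and $j\le p$, suppose we are given two copies of $\theta_j+z_j$ and variables $Y_e,J_e$. Suppose all these variables are mutually independent, and*

$$\mathrm EY_e=b_j\theta_j,\quad\operatorname{Var}Y_e\le3/8,\quad\mathrm EJ_e=b_j,\quad\mathrm EJ_e^2\le8\beta.$$

*Then there is an $\mathbb R^p$-valued function $a$ of these variables, determined by $\phi$ and $\Gamma$ alone, such that*

$$\mathrm E\,\theta^Ta\ge\mathrm E\phi-s(\phi),\qquad\mathrm E(\theta^Ta)^2\le4,\qquad\mathrm E\|a\|^2\le11\beta n.$$

*Proof.* For $\sigma\in\{-1,1\}^{np}$, form an $n\times p$ matrix as follows. Its entry $e$ is the smaller of the two copies if $\sigma_e=1$, and the larger if $\sigma_e=-1$. Apply $\Gamma$ to each row, and let $\Psi(\sigma)$ be the value of $\phi$ at the resulting sample. Extend $\Psi$ multilinearly. For $x\in[-1,1]^{np}$, $\Psi(x)$ is then the average of $\Psi(\sigma)$ over independent signs with mean $x$.

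If the signs have mean zero, the selected entries are independent copies of $\theta_j+z_j$. Hence $\mathrm E\Psi(0)=\mathrm E\phi$.

Now let the signs have means $y_e=b_j\theta_j$. The smaller and larger copies have means $\theta_j-1/b_j$ and $\theta_j+1/b_j$. So the selected entry has mean $\theta_j-y_e/b_j=0$. Its density relative to the law of $\theta_j+z_j$ lies between $1-|y_e|$ and $1+|y_e|$. By (10) and Lemma 1, $\mathrm E\Psi(y)\le s(\phi)$.

Define $A$ as in Proposition 1, and set $a_j=-\sum_{i=1}^nJ_{(i,j)}A_{(i,j)}$. Then

$$\theta^Ta=-y^TA-\sum_{e=(i,j)}\theta_j(J_e-b_j)A_e.$$

Apply Proposition 1 conditionally on the pairs. The last sum has mean zero given $A$, and its second moment is at most $8\beta\|\theta\|_\infty^2\cdot\frac43\le\frac16$. This proves the first two claims. By the Cauchy–Schwarz inequality,

$$\mathrm E\|a\|^2\le n\sum_e\mathrm EJ_e^2\,\mathrm EA_e^2\le\tfrac{32}3\beta n.\qquad\square$$

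**Proof of Theorem 1.** Condition on $u$. Under symmetry the $\xi_i$ are independent and symmetric, so (a) is the usual validity of a randomization p-value.

For (b), it suffices to consider an arbitrary deterministic sequence of directions. If $u^T\Sigma u=0$, the p-value is $1$. Otherwise scale the $\xi_i$ to variance $1$. For later use, allow their mean to be $\lambda/\sqrt{n_2}$ with $\lambda\to\ell$, keeping their fourth moments bounded.

Then $\sum\xi_i^2/n_2\to1$ in probability and $\sum|\xi_i|^3=O_P(n_2)$. By the Berry–Esseen theorem applied to the signs, the p-value is $1-\Phi(T)+o_P(1)$, where $T=\sum\xi_i/(\sum\xi_i^2)^{1/2}$. By Lyapunov's theorem, $T$ converges in law to $N(\ell,1)$. Hence

$$\Pr(\text{reject})\to\Phi(\ell-z_\alpha). \tag{11}$$

Taking $\ell=0$ proves the level statement. Model (5) satisfies the moment condition with $\kappa=3+|\Delta|$, because $\mathrm E(v^TZ_1)^4=3\|v\|^4+\Delta\sum_jv_j^4$.

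For (c), scale in the same way. By Hoeffding's inequality, the p-value is at most $e^{-T^2/2}$ when $T>0$. The test therefore rejects if

$$\sum\xi_i\ge\frac{\lambda\sqrt{n_2}}2\quad\text{and}\quad\sum\xi_i^2\le\frac{\lambda^2n_2}{8\log(1/\alpha)}.$$

By the inequalities of Chebyshev and Markov, these fail with probabilities at most $4/\lambda^2$ and $8\log(1/\alpha)(\lambda^{-2}+n_2^{-1})$, respectively. □

**Proof of Theorem 2.** The coordinates of $\Gamma^{-1}X_1,\Gamma^{-1}X_2,\dots$ form $p$ independent iid streams. Suppose first that the streams are infinite. We build the inputs of Lemma 2, always reading unused entries.

To estimate $b_j$ without bias, we randomize a geometric series, a standard debiasing device (see McLeish, 2011). Put $g=1/(2\sqrt\beta)$ and $\rho=1-g^2$. From two entries $x,x'$ of stream $j$, form $V=1-g|x-x'|/2$. By (10),

$$\mathrm EV=1-g/b_j,\qquad\mathrm EV^2=1-2g/b_j+g^2/2\le1-3g^2/2.$$

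Draw an independent $\tau$ with $\Pr(\tau=r)=(1-\rho)\rho^r$ for $r\ge0$. With independent copies $V_1,\dots,V_\tau$, set

$$J=\frac{g\,V_1\cdots V_\tau}{(1-\rho)\rho^\tau}.$$

Then

$$\mathrm EJ^2=\sum_{r\ge0}(\mathrm EV^2/\rho)^r\le2/g^2=8\beta,\qquad \mathrm EJ=g\sum_{r\ge0}(1-g/b_j)^r=b_j.$$

Let $J_e$ be a copy of $J$. Let $Y_e$ be another copy of $J$ multiplied by the average of $L=\lceil32\beta\rceil$ further entries. Then $\mathrm EY_e=b_j\theta_j$ and $\mathrm EY_e^2\le8\beta(\theta_j^2+1/L)\le3/8$. So Lemma 2 applies.

Let $\bar a$ be the average of $K=\lceil64/(\eta^2\varepsilon)\rceil$ independent copies of $a$. If $\mathrm E\phi\ge s(\phi)+\eta$, then

$$\Pr(\theta^T\bar a<\eta/2)\le\varepsilon/4,\qquad\Pr(\|\bar a\|^2>44\beta n/\varepsilon)\le\varepsilon/4.$$

The number of entries read from one stream is $Kn(L+2)$ plus twice a sum of $2Kn$ independent copies of $\tau$. By Chernoff's bound and a union bound, there is $C_1=C_1(\beta,\eta,\varepsilon)$ such that, with probability at least $1-\varepsilon/4$, no stream needs more than $n_1=\lceil C_1(n+\log p)\rceil$ entries. Set $u=\Gamma^{-T}\bar a$ on this event and $u=0$ otherwise. This direction uses only $n_1$ observations.

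Take $n_2=K'n$. Outside an event of probability $3\varepsilon/4$,

$$\lambda=\sqrt{n_2}\,\frac{\theta^T\bar a}{\|\bar a\|}\ge\Big(\frac{K'\eta^2\varepsilon}{176\beta}\Big)^{1/2}.$$

For a large enough integer $K'=K'(\alpha,\beta,\eta,\varepsilon)$, Theorem 1(c) bounds the remaining acceptance probability by $\varepsilon/4$. □

**Proof of Theorem 3.** The $b_j$ are now known. Take $J_e=b_j$, and let $Y_e$ be $b_j$ times an average of $L=\lceil32\beta\rceil$ entries. The conditions of Lemma 2 hold by (10), and $a$ is a function of $X_1,\dots,X_N$. Therefore

$$\int\mathrm E_\theta\phi\,d\pi-s(\phi)\le\mathrm E\,\theta^Ta=\mathrm E\{\mathrm E(\theta\mid X_1,\dots,X_N)^Ta\}\le\sqrt{11\beta nR(\pi)}.\qquad\square$$

From now on (7) holds, so we take $\Gamma=I_p$, $\theta=\mu$ and $\beta=\mathrm Ez_{11}^4$. Constants may depend on $F$. If $F$ has a density $f$, write for $\delta>0$

$$H^2(\delta)=\int\big\{\sqrt{f(x-\delta)}-\sqrt{f(x)}\big\}^2dx,\qquad\chi^2(\delta)=\int\frac{\{f(x-\delta)-f(x)\}^2}{f(x)}\,dx.$$

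The second quantity is the one in the variance bound of Chapman and Robbins (1951).

**Lemma 3.** *Property (L) holds in each of the following cases, where the conditions refer to $\delta\downarrow0$.*

*(i) $r_n=n^{-1}$, for every $F$.*

*(ii) $r_n=n^{-1}+p^{\gamma/(2+\gamma)}n^{-4/(2+\gamma)}$, if $H^2(\delta)=O(\delta^\gamma)$ and $0<\gamma\le2$.*

*(iii) $r_n=n^{-1}+p^{1/2}n^{-1/2-1/\gamma}$, if $\chi^2(\delta)=O(\delta^\gamma)$ and $0<\gamma<2$.*

*Proof.* Fix $c\in(0,1/2)$. We construct priors under which $\|\mu\|_\infty\to0$ uniformly and

$$nR(\pi)\le Cc^2,\qquad\pi(\|\mu\|^2\ge c^2r_n/16)\to1,$$

with $C$ independent of $c$. Theorem 3 then bounds the upper limit in (L) by $\alpha+C'c$, and we let $c\to0$.

Whenever $r_n\le2/n$, use a point mass with $\|\mu\|^2=c^2/n$. This proves (i) and leaves the indices with $r_n>2/n$. For these, take $\mu_j=\delta(\nu_j-q)$, where the $\nu_j$ are independent Bernoulli$(q)$ variables. Let $f_0$ and $f_1$ be the densities of a column of $N$ observations given $\nu_j=0$ and $\nu_j=1$. Bayes' formula gives

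$$R(\pi)=p\delta^2q^2(1-q)^2\int\frac{(f_1-f_0)^2}{(1-q)f_0+qf_1}. \tag{12}$$

For (ii), choose $q=1/2$ and $\delta=c(pn^2)^{-1/(2+\gamma)}$. We have $(f_1-f_0)^2\le2(f_0+f_1)(\sqrt{f_1}-\sqrt{f_0})^2$, and squared Hellinger distance is subadditive over products. So (12) gives

$$nR(\pi)\le np\delta^2NH^2(\delta)/4\le Cc^2.$$

Moreover $\|\mu\|^2=p\delta^2/4\ge c^2r_n/8$.

For (iii), choose $\delta=n^{-1/\gamma}$ and $q=c/(\delta\sqrt{np})$. The inequality $r_n>2/n$ ensures $q\le c$. By (12),

$$nR(\pi)\le np\delta^2q^2\big[\{1+\chi^2(\delta)\}^N-1\big]\le Cc^2.$$

Since $pq=cp^{1/2}n^{1/\gamma-1/2}\to\infty$, we have $\sum_j\nu_j\ge pq/2$ with probability tending to one. On that event, $\|\mu\|^2\ge pq\delta^2/8\ge cr_n/16$. □

**Lemma 4.** *Let $n_1=\lfloor n/2\rfloor$, and suppose $\hat\theta_j$ has variance $v_n=O(1/n)$. Then direction (3) gives (U) with $r_n=n^{-1}+\sqrt{pv_n/n}$.*

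*Proof.* By equivariance, $u=\mu+(e-\bar e1_p)+\bar z1_p$. Here the $e_j$ are iid with variance $v_n$, and $\bar z$ is an average of $n_1p$ innovations. Thus

$$\mathrm E\|u-\mu\|^2\le pv_n+1/n_1,\qquad\mathrm E\{\mu^T(u-\mu)\}^2\le2\|\mu\|^2(v_n+1/n_1).$$

If $\|\mu\|^2/r_n\to\infty$, then $\mu^Tu=\|\mu\|^2\{1+o_P(1)\}$ and $\|u\|^2=O_P(\|\mu\|^2+pv_n)$. So $\lambda\to\infty$ in probability, and Theorem 1 applies. □

**Lemma 5.** *Let $n_1=\lfloor n/2\rfloor$ and $0\le\gamma<2$. Suppose $F$ is supported on $[-w,w]$. Suppose also that, for all $x>0$, both $\Pr(z_{11}\ge w-x)$ and $\Pr(z_{11}\le-w+x)$ lie between positive constant multiples of $\min(1,x^\gamma)$. Then direction (4) gives (U) with $r_n=n^{-1}+pt^2$, where $t=(pn^2)^{-1/(2+\gamma)}$.*

*Proof.* Put

$$G_j^+=w-\max_{i\le n_1}z_{ij},\qquad G_j^-=w+\min_{i\le n_1}z_{ij},\qquad h=w-\hat w=\min_j\frac{G_j^++G_j^-}2.$$

These variables are nonnegative, $\Pr(G_j^\pm\le x)\asymp\min(1,nx^\gamma)$, and

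$$u_j=(\mu_j+h-G_j^+)_+-(-\mu_j+h-G_j^-)_+. \tag{13}$$

Let $\omega(x)=x^2\min(1,nx^\gamma)$ and $\Omega=\sum_j\omega(|\mu_j|)$. Note that $p\omega(t)\le1/n$ and $\omega(x+t)\le16\{\omega(x)+\omega(t)\}$.

Suppose $\|\mu\|^2/r_n\to\infty$. The coordinates with $|\mu_j|\ge t$ eventually carry at least half of $\|\mu\|^2$. Since $n^2t^\gamma=1/(pt^2)$,

$$n\Omega\ge\tfrac12\min\{n\|\mu\|^2,\ \|\mu\|^2/(pt^2)\}\to\infty.$$

Using disjoint halves of a column for its two ends gives $\Pr(G_j^+\le t,\ G_j^-\le t)\ge c\min(1,nt^\gamma)^2$. The columns are independent, so

$$\Pr(h>t)\le\exp\{-c\min(p,t^{\gamma-2})\}\to0.$$

Let $G_j=G_j^+$ if $\mu_j\ge0$ and $G_j=G_j^-$ otherwise. Let $G_j^*=\min(G_j^+,G_j^-)$. On $\{h\le t\}$, (13) implies

$$u_j^2\le(|\mu_j|+t)^2\,\mathbf 1\{G_j^*\le|\mu_j|+t\},$$

$$\mu_ju_j\ge\tfrac12\mu_j^2\,\mathbf 1\{G_j\le|\mu_j|/2\}-t^2\,\mathbf 1\{G_j^*\le t\}.$$

Sum over $j$ and apply Markov's inequality. We obtain $\|u\|^2=O_P(\Omega)$ and $\mu^Tu\ge U/2-O_P(1/n)$, where $U=\sum_j\mu_j^2\mathbf 1\{G_j\le|\mu_j|/2\}$.

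We have $\mathrm EU\asymp\Omega$. The probability $\Pr(G_j>x)$ vanishes for $x\ge2w$ and is at most $e^{-cnx^2}$ for $0<x<2w$. Hence

$$\operatorname{Var}U\le\mathrm EU\cdot\max_j\mu_j^2\Pr(G_j>|\mu_j|/2)\le C\,\mathrm EU/n=o\{(\mathrm EU)^2\}.$$

So $\mu^Tu\ge c\Omega$ with probability tending to one. Thus $\lambda\to\infty$ in probability, and Theorem 1 applies. □

**Proof of Theorem 4.** If $I(F)<\infty$, then $H^2(\delta)\le I(F)\delta^2/4$. Lemma 3(ii) with $\gamma=2$ gives (L), and Lemma 4 with column means gives (U).

If $I(F)=\infty$, we exhibit equivariant statistics with variance $o(1/n)$; compare Port and Stone (1974). By Theorem 4.2 of Huber and Ronchetti (2009), $I(F)$ is the supremum of $\{\mathrm E\psi'(z)\}^2/\mathrm E\psi(z)^2$, where $z\sim F$, over compactly supported $C^1$ functions with $\mathrm E\psi(z)^2>0$. Given $M>0$, we can therefore choose such a $\psi$ with ratio above $M$. By mollification we may take $\psi\in C^2$.

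For a column $x_1,\dots,x_k$ with average $\bar x_k$, the statistic

$$\hat\theta=\bar x_k+\frac1{k\,\mathrm E\psi'(z)}\sum_{i=1}^k\psi(x_i-\bar x_k)$$

is equivariant. At zero shift, Taylor's formula gives

$$\hat\theta=\frac{k^{-1}\sum_i\psi(x_i)}{\mathrm E\psi'(z)}-\bar x_k\,\frac{k^{-1}\sum_i\psi'(x_i)-\mathrm E\psi'(z)}{\mathrm E\psi'(z)}+O(\bar x_k^2).$$

The last two terms are $O(1/k)$ in $L^2$, so $\limsup_kk\operatorname{Var}\hat\theta\le1/M$. Letting $M$ grow slowly enough with $n$ gives $v_n=o(1/n)$. Since $p\to\infty$, Lemma 4 yields (U) with $r_n=o(\sqrt p/n)$. □

**Proof of Theorem 5.** Standardization changes only constants in the estimates below.

(a) Let $f(x)\propto x^{\gamma-1}e^{-x}$ on $(0,\infty)$. Then

$$\chi^2(\delta)=\int_0^\delta f(x)\,dx+\int_\delta^\infty\{e^\delta(1-\delta/x)^{\gamma-1}-1\}^2f(x)\,dx.$$

The first integral is $O(\delta^\gamma)$. On $(\delta,2\delta)$, substitute $x=\delta s$. The contribution is $O(\delta^\gamma)$, because $\int_1^2(1-1/s)^{2\gamma-2}ds<\infty$ for $\gamma>1/2$. On $(2\delta,\infty)$, the integrand is at most $C\delta^2(1+x^{-2})f(x)$. Its integral is $O(\delta^\gamma)$ for $\gamma<2$. Lemma 3(iii) now gives (L).

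The minimum of $k$ observations exceeds $x$ with probability at most $e^{-ckx^\gamma}$ for $x\le1$, and at most $e^{-c(k-1)}\int_x^\infty f$ for $x>1$. Its second moment is therefore $O(k^{-2/\gamma})$. Lemma 4 gives (U).

(b) Lemma 5 gives (U), with $\gamma=0$ for the Rademacher law. For that law, (L) is Lemma 3(i).

For the Beta law, $f(x)\propto(w^2-x^2)^{\gamma-1}$ on $(-w,w)$. Points within $2\delta$ of an endpoint contribute $O(\delta^\gamma)$ to $H^2(\delta)$, since both densities give them that much mass. At an interior point with distance $s$ from the endpoints, $|(\sqrt f)'|\le Cs^{(\gamma-3)/2}$. The remaining points thus contribute at most $C\delta^2\int_\delta^ws^{\gamma-3}ds=O(\delta^\gamma)$. Lemma 3(ii) gives (L). □

**Proof of Theorem 6.** Identity (13) holds for every $n_1$, and $2h\le G_j^++G_j^-$. Hence $|u_j-\mu_j|\le2(G_j^++G_j^-)$. As in the preceding proof, $\mathrm E(G_j^\pm)^2=O(n_1^{-2/\gamma})$. Therefore $\|u-\mu\|^2=o_P(1/n)$, and $\lambda\to\ell$ in probability. The limit of the power follows from (11).

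For the upper bound, let $P$ be the law of the sample and define $Q$ by

$$\frac{dQ}{dP}=\prod_{i,j}(1-\mu_jz_{ij}).$$

The innovations are bounded and $\|\mu\|_\infty\to0$, so every factor eventually lies in $[1/2,3/2]$. Under $Q$ the rows are iid with independent coordinates, and $\mathrm E_QX_{ij}=\mu_j-\mu_j=0$. By Lemma 1, every robust sequence has $\limsup\mathrm E_Q\phi_n\le\alpha$.

Under $P$, Lindeberg's theorem and the law of large numbers give

$$\log\frac{dQ}{dP}=-\sum_{i,j}\mu_jz_{ij}-\frac{1+o(1)}2\sum_{i,j}\mu_j^2z_{ij}^2\xrightarrow{\mathcal L}N(-\ell^2/2,\ell^2).$$

By Le Cam's third lemma, the limit under $Q$ is $N(\ell^2/2,\ell^2)$. The Neyman–Pearson lemma then yields $\limsup\mathrm E_P\phi_n\le\Phi(\ell-z_\alpha)$. □

## References

Bai, Z., Saranadasa, H., 1996. Effect of high dimension: by an example of a two sample problem. Statistica Sinica 6, 311–329.

Baraud, Y., 2002. Non-asymptotic minimax rates of testing in signal detection. Bernoulli 8, 577–606.

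Chapman, D.G., Robbins, H., 1951. Minimum variance estimation without regularity assumptions. Annals of Mathematical Statistics 22, 581–586.

Chen, S.X., Qin, Y.L., 2010. A two-sample test for high-dimensional data with applications to gene-set testing. Annals of Statistics 38, 808–835.

Cox, D.R., 1975. A note on data-splitting for the evaluation of significance levels. Biometrika 62, 441–444.

Guo, D., Shamai, S., Verdú, S., 2005. Mutual information and minimum mean-square error in Gaussian channels. IEEE Transactions on Information Theory 51, 1261–1282.

Huber, P.J., Ronchetti, E.M., 2009. Robust Statistics. 2nd ed., Wiley, Hoboken.

Ibragimov, I.A., Has'minskii, R.Z., 1981. Statistical Estimation: Asymptotic Theory. Springer, New York.

Ingster, Y.I., Suslina, I.A., 2003. Nonparametric Goodness-of-Fit Testing Under Gaussian Models. Springer, New York.

Kim, I., Ramdas, A., 2024. Dimension-agnostic inference using cross U-statistics. Bernoulli 30, 683–711.

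Liu, W., Yu, X., Zhong, W., Li, R., 2024. Projection test for mean vector in high dimensions. Journal of the American Statistical Association 119, 744–756.

McLeish, D., 2011. A general method for debiasing a Monte Carlo estimator. Monte Carlo Methods and Applications 17, 301–315.

O'Donnell, R., 2014. Analysis of Boolean Functions. Cambridge University Press.

Port, S.C., Stone, C.J., 1974. Fisher information and the Pitman estimator of a location parameter. Annals of Statistics 2, 225–247.

Romano, J.P., 1990. On the behavior of randomization tests without a group invariance assumption. Journal of the American Statistical Association 85, 686–692.

Wang, L., Peng, B., Li, R., 2015. A high-dimensional nonparametric multivariate test for mean vector. Journal of the American Statistical Association 110, 1658–1669.

Wang, R., Xu, W., 2022. An approximate randomization test for high-dimensional two-sample Behrens-Fisher problem under arbitrary covariances. arXiv:2108.01860.

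Wang, R., Xu, X. A randomization test for mean vector in high dimension. Manuscript.

Zhao, P., Zhang, X., Feng, L., 2026. Higher-order aggregation of spatial medians for high-dimensional location testing. arXiv:2612.31827.

Zhu, Y., Duchi, J.C., 2026. Finite-sample nonparametric mean tests: leave-one-out duality and asymptotic optimality. arXiv:2609.05360.
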